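# Offline Reinforcement Learning: A Birthday Proof of the Barrier for Value Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning, in which a policy must be learned from logged transitions with the help of a class of candidate value functions. Foster, Krishnamurthy, Simchi-Levi and Xu proved that realizability and concentrability do not make this problem sample-efficient: with $S$ states, $\Omega(S^{1/3})$ samples can be necessary even for a class of two functions. We give a short, self-contained proof of their theorem. The hard instance is built from a two-row table, and the only probabilistic estimate is the birthday union bound. The proof raises the lower bound to $\Omega(\sqrt S)$, and this exponent is optimal. The same argument also proves their lower bound for admissible data, now with a constant concentrability coefficient.

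## 1 Introduction

Offline reinforcement learning (RL) asks for a good policy when the only access to the environment is a fixed log of transitions. In large state spaces, two assumptions are natural. The learner should have a small function class that contains the optimal value function (*realizability*), and the log should cover everything that a policy can reach (*concentrability*). Chen and Jiang (2019) conjectured that these assumptions still leave the sample complexity dependent on the number of states. Foster et al. (2022) proved the conjecture.

Their proof hides a random subset of "planted" states in the MDP. It compares two families whose subset sizes and transition probabilities are tuned to produce the same marginals. Most of the work lies in showing that the families are hard to distinguish. This takes a $\chi^2$-divergence expansion around a reference measure, several density ratio calculations, a hypergeometric tail bound, and a truncation argument.

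**Contributions.** We change the construction so that none of these steps is needed. We keep the architecture of Foster et al.: planted states, unreachable unplanted states, and a terminal state whose reward is never observed. We make two changes.

- The unobserved terminal state is a *copy* of one of the two observed terminal states. Planted and unplanted states differ only in whether they lead to the original or to the copy, so their values agree automatically.
- States come in *pairs*, and an independent fair bit decides which member of each pair is planted. Each sample involves at most one of these bits. As long as no bit is used twice, the data are exactly independent of the optimal action.

The complete proof is in Sections 2.1 and 2.2.

### 1.1 Offline Reinforcement Learning Setting

**Markov decision processes.** An MDP $M=(\mathcal S,\mathcal A,P,R,\gamma,d_0)$ has finite state and action spaces, transitions $P:\mathcal S\times\mathcal A\to\Delta(\mathcal S)$, deterministic rewards $R:\mathcal S\times\mathcal A\to[0,1]$, discount factor $\gamma$, and initial distribution $d_0$. The return of a policy $\pi:\mathcal S\to\Delta(\mathcal A)$ is $J(\pi)=\mathbb E^\pi[\sum_{h\ge0}\gamma^hr_h]$. We write $Q^\pi(s,a)$ for the same expectation started from $(s,a)$. We let $\pi^\star$ be a policy that is optimal from every state, and set $Q^\star=Q^{\pi^\star}$.

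**Offline policy learning.** The learner receives a dataset $D_n$ of $n$ independent tuples $(s,a,r,s')$, with $(s,a)\sim\mu$, $r=R(s,a)$ and $s'\sim P(s,a)$. It may randomize, and it outputs a policy $\hat\pi$. We use the following conditions on a function class $\mathcal F$ and on $\mu$.

- **All-policy realizability.** Every policy $\pi$ has $Q^\pi\in\mathcal F$. Ordinary realizability asks only that $Q^\star\in\mathcal F$.
- **Concentrability.** A distribution is *admissible* if it is the law of $(s_h,a_h)$ for some $h$ under some policy, possibly non-stationary. The coefficient $C_{\rm conc}$ is the least $C$ such that $\nu\le C\mu$ pointwise for all admissible $\nu$.

### 1.2 Main Results

In both theorems, the learner may know $\mathcal M$, $\mathcal F$ and $\mu$. All MDPs in a family start from the same state.

**Theorem 1.1 (Main theorem).** *Let $S\ge9$ and $\gamma\in(1/2,1)$. There are a family $\mathcal M$ of MDPs with $|\mathcal S|\le S$ and $|\mathcal A|=2$, a class $\mathcal F$ of two functions, and a data distribution $\mu$ with the following properties.*

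1. *Every $M\in\mathcal M$ satisfies all-policy realizability and $C_{\rm conc}\le10$.*
2. *For every algorithm that uses $n\le\sqrt S/3$ samples, some $M\in\mathcal M$ has*
$$J(\pi^\star)-\mathbb E[J(\hat\pi)]\ge\frac1{64(1-\gamma)}.$$

This implies Theorem 1.1 of Foster et al. (2022), which has $C_{\rm conc}\le16$, sample threshold $cS^{1/3}$ and suboptimality $c'/(1-\gamma)$, for absolute constants $c,c'$.

**A lower bound for admissible data distributions.** The distribution $\mu$ in Theorem 1.1 puts mass on unreachable states. A layered construction avoids this.

**Theorem 1.2 (Admissible data).** *Let $S\ge9$ be an integer and $\gamma\in(1/2,1)$. There are a family $\mathcal M$ of MDPs with $|\mathcal S|=S$ and $|\mathcal A|=2$, a class $\mathcal F$ of two functions, and a data distribution $\mu$ with the following properties.*

1. *In every $M\in\mathcal M$, $\mu$ is a mixture of admissible distributions, all-policy realizability holds, and $C_{\rm conc}\le16$.*
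2. *For every algorithm that uses $n\le\frac13\min\{\sqrt{S/\log_2S},\,2^{1/(1-\gamma)}\}$ samples, some $M\in\mathcal M$ has $J(\pi^\star)-\mathbb E[J(\hat\pi)]\ge2^{-14}/(1-\gamma)$.*

This implies Theorem 1.2 of Foster et al. (2022). Given a concentrability bound $C\ge64$, that theorem has sample threshold $c\min\{S^{1/3}/(\log S)^2,2^{C/32},2^{1/(1-\gamma)}\}$ and constant suboptimality. In particular, the term $2^{C/32}$ can be dropped.

### 1.3 Related Work

**Lower bounds.** The closest work is Foster et al. (2022), which contains the only earlier proof of their main theorem that we know of. Besides the architecture described above, we take from it the layers with geometrically decreasing weights used in Section 3. The danger of covering unreachable states, known as *over-coverage*, was first noted by Xie and Jiang (2021). Pairing the elements of a domain and giving each pair an independent bit is the device used by Paninski (2008) for uniformity testing.

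The principle that states seen only once behave like their average is also known.

- Jia et al. (2024) develop it into a general reduction for finite-horizon policy evaluation, based on state aggregation and block MDPs. They obtain exponential lower bounds with concentrability polynomial in the horizon. These bounds also cover trajectory data, which Theorem 1.2 does not.
- Liu, Snyder and Wei (2026) use the absence of repeated states to obtain a $\sqrt{|\mathcal S|}$ term in a lower bound under partial coverage. Their data omit some actions at reachable states, so $C_{\rm conc}$ is infinite in their instances.
- Xi and Xie (2026) hide exit rates that do not affect $Q^\star$ and that average out in a single sample. Their instances are Bellman complete and give a sharp dependence on the horizon.

What is new here is a construction that meets all the requirements of Foster et al. and for which the birthday argument is the entire analysis.

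**Upper bounds.** Dependence on $|\mathcal S|$ can be avoided if $\mathcal F$ is closed under Bellman updates (Munos and Szepesvári, 2008; Chen and Jiang, 2019). It can also be avoided if $\mu$ satisfies the stronger coverage condition of Xie and Jiang (2021).

### 1.4 Preliminaries

We write $[m]=\{1,\dots,m\}$, $\delta_x$ for the point mass at $x$, and $\mathrm{Unif}$ for a uniform distribution. The *birthday bound* says that $n$ independent uniform elements of $[m]$ contain a repetition with probability at most $\binom n2/m\le n^2/(2m)$. It is a union bound over pairs.

## 2 A Short Proof of the Barrier

We first give the construction and check its properties, then prove Theorem 1.1.

### 2.1 Construction: MDPs, Value Functions, and Data

**MDP family.** Let $m=\lfloor(S-4)/2\rfloor$, where we may take $S$ to be an integer in defining the state space. For $S\ge9$ an integer, $m\ge(S-5)/2\ge2S/9$. Throughout, $S$ denotes an integer number of states.

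There are $2m+4\le S$ states:

- the initial state $\mathfrak s$;
- intermediate states $(i,b)\in[m]\times\{0,1\}$;
- absorbing terminal states $X_0,X_1,Z$.

The actions are $0$ and $1$. They have the same effect everywhere except at $\mathfrak s$.

The family $\mathcal M$ contains one MDP $M_{\theta,\sigma}$ for each $\theta\in\{0,1\}$ and $\sigma\in\{0,1\}^m$. The terminal rewards are
$$R(X_0)=0,\qquad R(X_1)=1,\qquad R(Z)=\theta,$$
and all other rewards are zero. Call $(i,\sigma_i)$ *planted* and $(i,1-\sigma_i)$ *unplanted*. Their transition probabilities are as follows.

| | to $X_{1-\theta}$ | to $X_\theta$ | to $Z$ |
|---|:---:|:---:|:---:|
| from a planted state | $1/3$ | $2/3$ | $0$ |
| from an unplanted state | $1/3$ | $0$ | $2/3$ |

At $\mathfrak s$, action $1$ leads to a uniformly random planted state. Action $0$ leads to $X_1$ with probability $\gamma/2$, and to $X_0$ otherwise.

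**Intuition.** The proof uses three features of the table. The rows have the same value, because $Z$ is a copy of $X_\theta$. The first row avoids $Z$, so the data need not cover $Z$. The average of the rows is uniform on $\{X_0,X_1,Z\}$ for both values of $\theta$.

**Value function class.** In $M_{\theta,\sigma}$, each row of the table has expected terminal reward $\frac13(1-\theta)+\frac23\theta=\frac{1+\theta}3$. Hence every policy has $Q^\pi=f_\theta$, where
$$
f_\theta(s,a)=\frac1{1-\gamma}\cdot
\begin{cases}
0,\ 1,\ \theta, & s=X_0,\ X_1,\ Z\text{ respectively},\\
\gamma(1+\theta)/3, & s\text{ intermediate},\\
\gamma^2(1+\theta)/3, & (s,a)=(\mathfrak s,1),\\
\gamma^2/2, & (s,a)=(\mathfrak s,0).
\end{cases}
$$
This function does not involve $\sigma$, so $\mathcal F=\{f_0,f_1\}$ satisfies all-policy realizability. The last two cases show that the optimal action at $\mathfrak s$ is $\theta$, and that
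$$
J(\pi^\star)-J(\pi)=\frac{\gamma^2}{6(1-\gamma)}\,\pi(1-\theta\mid\mathfrak s).\tag{1}
$$

**Data distribution.** To sample from $\mu$, draw an *index* $i\sim\mathrm{Unif}([m])$, and then draw $(s,a)$ uniformly from the ten pairs in
$$\{\mathfrak s,\ X_0,\ X_1,\ (i,0),\ (i,1)\}\times\{0,1\}.$$
At $\mathfrak s$, $X_0$ and $X_1$ we have $\mu(s,a)=1/10$. At an intermediate state we have $\mu(s,a)=1/(10m)$, and any policy visits that state with probability at most $1/m$. No policy reaches $Z$. Thus $C_{\rm conc}\le10$, which proves part 1 of the theorem.

### 2.2 Proof of Theorem 1.1

Let $\theta,\sigma_1,\dots,\sigma_m$ be independent fair bits, and draw $D_n$ from $M_{\theta,\sigma}$.

**Lemma 2.1.** *The dataset can be generated together with an event $E$ of probability at least $1-n^2/(2m)$ such that, given $E$, the bit $\theta$ is uniform and independent of $D_n$.*

**Proof.** For each $t\in[n]$, draw a triple $(i_t,s_t,a_t)$ as in the definition of $\mu$. These triples are independent of each other and of $(\theta,\sigma)$. If $(s_t,a_t)=(\mathfrak s,1)$, set $s_t'=(i_t,\sigma_{i_t})$. This is the correct transition law, since $i_t$ is still uniform given $(s_t,a_t)=(\mathfrak s,1)$. In all other cases, draw $s_t'\sim P(s_t,a_t)$ with fresh randomness.

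Let $E$ be the event that $i_1,\dots,i_n$ are distinct. The birthday bound gives $\mathbb P(E)\ge1-n^2/(2m)$.

Now fix $\theta$ and any sequence of triples with distinct indices. Each $s_t'$ is a function of the bit $\sigma_{i_t}$ and its own fresh randomness, so $s_1',\dots,s_n'$ are independent. Their laws are as follows.

- If $s_t$ is intermediate, it is planted with probability $1/2$. Averaging the two rows of the table, $s_t'$ is uniform on $\{X_0,X_1,Z\}$.
- If $(s_t,a_t)=(\mathfrak s,1)$, then $s_t'$ is uniform on $\{(i_t,0),(i_t,1)\}$.
- Otherwise, the transition law is the same in every MDP of the family.

None of these laws depends on $\theta$. Neither do the rewards, because $s_t\ne Z$. Since the triples determine $E$ and are independent of $\theta$, the lemma follows. ∎

Suppose that $n\le\sqrt S/3$. Since $m\ge2S/9$, we have $\mathbb P(E)\ge3/4$. Given $E$, the output $\hat\pi$ is independent of the fair bit $\theta$, so $\mathbb E[\hat\pi(1-\theta\mid\mathfrak s)\mid E]=1/2$. By (1),
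$$
\mathbb E\big[J(\pi^\star)-J(\hat\pi)\big]\ge\frac{\gamma^2}{6(1-\gamma)}\cdot\frac34\cdot\frac12\ge\frac1{64(1-\gamma)}.
$$
The left side is an average over $\mathcal M$, so some member of $\mathcal M$ satisfies the same bound. This proves Theorem 1.1. ∎

### 2.3 Discussion

**Why pairs help.** In a uniformly random subset of fixed size, the memberships of different states are dependent. The second moment calculation of Foster et al. must therefore control the hypergeometric overlap of two such subsets. Planting each state independently would remove this dependence, but the uniform transition out of $\mathfrak s$ would then involve every state through its normalization. Pairs provide independent bits and exactly $m$ planted states at the same time.

**The exponent is optimal.** Once state-action pairs repeat, the learner can estimate Bellman errors and choose between the two candidates. Proposition A.1 shows that $O(\sqrt S)$ samples suffice for any family satisfying part 1 of Theorem 1.1, for fixed $\gamma$ and fixed accuracy.

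## 3 Proof of Theorem 1.2

An admissible data distribution can cover unplanted states only if they are reachable, and then $Z$ is reachable too. Following Foster et al., we put $Z$ behind $L$ layers, so that it is exponentially rare. Our planted states have a self-loop, which lets us plant half of every layer. This keeps concentrability constant.

### 3.1 Construction

**Parameters.** Let
$$
L=\Big\lfloor\min\Big\{\frac1{1-\gamma},\frac{\log_2S}2\Big\}\Big\rfloor\ge1,\qquad m=\Big\lfloor\frac{S-5}{2L}\Big\rfloor.
$$
Since $2L\le\log_2S\le S-5$, we have $m\ge(S-5)/(4L)\ge2S/(9\log_2S)$. For $l\in[L+1]$, define
$$
u_l=\frac13\Big(\frac{\gamma^2}{2-\gamma^2}\Big)^{L+1-l},\qquad p_l=\frac{1-\gamma^2}{\gamma}\,u_l.
$$
Then $0\le p_l\le1-\gamma$, because $u_l\le1/3$ and $1+\gamma\le3\gamma$. Substitution gives
$$
u_l=\gamma(\gamma u_l+p_l)=\gamma(\gamma u_{l+1}-p_l),\qquad l\in[L].\tag{2}
$$

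**MDP family.** The states are $\mathfrak s$, absorbing states $X_0,X_1,W,Z$, and intermediate states $(i,l,b)\in[m]\times[L]\times\{0,1\}$. We call $l$ the *layer*. Add isolated absorbing states to bring the total to $S$. Again the two actions differ only at $\mathfrak s$.

The MDPs are indexed by $\theta\in\{0,1\}$ and $\sigma\in\{0,1\}^{m\times L}$. The rewards are $R(X_b)=b$, $R(Z)=(1+\theta)/3$, and $1/2$ at every other state. Write $g_{i,l}=(i,l,\sigma_{i,l})$ for a planted state and $\bar g_{i,l}=(i,l,1-\sigma_{i,l})$ for its unplanted partner. With the convention $g_{i,L+1}=Z$, set
$$
\begin{aligned}
P(g_{i,l},a)&=\gamma\,\delta_{g_{i,l}}+p_l\,\delta_{X_\theta}+(1-\gamma-p_l)\,\delta_W,\\
P(\bar g_{i,l},a)&=\gamma\,\delta_{g_{i,l+1}}+p_l\,\delta_{X_{1-\theta}}+(1-\gamma-p_l)\,\delta_W
\end{aligned}
$$
for $l\in[L]$. At the initial state, set
$$
P(\mathfrak s,0)=\mathrm{Unif}(\{X_0,X_1,W\}),\qquad
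P(\mathfrak s,1)=\rho:=\sum_{l=1}^L2^{-l}\,\mathrm{Unif}(\text{layer }l)+2^{-L}\delta_Z.
$$

**Value function class.** For any policy $\pi$, put $q=(2\theta-1)\big(2(1-\gamma)Q^\pi-1\big)$. We omit the action at states other than $\mathfrak s$. Then
$$q(X_\theta)=1,\qquad q(X_{1-\theta})=-1,\qquad q(W)=0,\qquad q(Z)=\tfrac13=u_{L+1}.$$
At states with reward $1/2$, the Bellman equation reads $q(s,a)=\gamma\,\mathbb E_{s'\sim P(s,a)}[q(s')]$. By (2), its unique solution equals $u_l$ throughout layer $l$. Consequently,
$$q(\mathfrak s,0)=0,\qquad q(\mathfrak s,1)=\gamma\,\mathbb E_\rho[q]\ge\gamma u_1.$$
Thus $Q^\pi$ depends only on $\theta$, and we let $\mathcal F$ consist of the two resulting functions. The optimal action at $\mathfrak s$ is $\theta$.

To bound the gap, note that $\gamma^2/(2-\gamma^2)\ge\gamma^4$. Also, $\log_2\gamma\ge-2(1-\gamma)$ on $[1/2,1]$ by concavity, so $\gamma^L\ge1/4$. Therefore $u_1\ge4^{-4}/3$, and
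$$
J(\pi^\star)-J(\pi)\ge\frac{\gamma u_1}{2(1-\gamma)}\,\pi(1-\theta\mid\mathfrak s)\ge\frac{2^{-12}}{1-\gamma}\,\pi(1-\theta\mid\mathfrak s).\tag{3}
$$

**Data distribution.** Let $\nu_h$ be the law of $(s_h,a_h)$ under the uniformly random policy, and set $\mu=\frac14\nu_0+\frac34\nu_1$. This mixture is the same in every MDP of the family:
$$
\mu(s,a)=\begin{cases}1/8,&s=\mathfrak s,\\ 1/16,&s\in\{X_0,X_1,W\},\\ 3\rho(s)/16,&\text{otherwise.}\end{cases}
$$
To prove $C_{\rm conc}\le16$, it suffices to show that any policy visits a state $s$ of the last kind with probability at most $3\rho(s)$. The isolated states are never visited, and there are three other cases.

- An unplanted state $s$ can be entered only from $\mathfrak s$, which has probability at most $\rho(s)$.
- A planted state $g_{i,l}$ is first entered from $\mathfrak s$ or, if $l\ge2$, from $\bar g_{i,l-1}$. These have total probability at most $\rho(g_{i,l})+2\rho(g_{i,l})$.
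- The state $Z$ is first entered from $\mathfrak s$ or from an unplanted state of layer $L$. These have total probability at most $\frac32\rho(Z)$.

### 3.2 Completing the Proof

Draw $(\theta,\sigma)$ uniformly, and then draw $D_n$. Let $i_t$ be the first coordinate of $s_t$ if $s_t$ is intermediate, and a fresh uniform element of $[m]$ otherwise. The indices $i_t$ are independent and uniform, and the triples $(i_t,s_t,a_t)$ are independent of $(\theta,\sigma)$.

Let $E$ be the event that the indices are distinct and that no $s_t$ equals $Z$. The assumption on $n$ gives $n^2\le m/2$ and $2^L\ge\frac12\min\{2^{1/(1-\gamma)},\sqrt S\}\ge\frac32n$. Hence
$$
\mathbb P(E^c)\le\frac{n^2}{2m}+\frac38\,n\,2^{-L}\le\frac12.
$$

Fix $\theta$ and a sequence of triples for which $E$ holds. The observed rewards do not depend on $\theta$. Each $s_t'$ involves only row $i_t$ of $\sigma$ and fresh randomness, so the next states are independent. If $s_t=(i,l,b)$, averaging over that row shows that $s_t'$ has law
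$$
\frac\gamma2\,\delta_{s_t}+\frac\gamma2\,\mathrm{Unif}\big(\{(i,l+1,0),(i,l+1,1)\}\big)+\frac{p_l}2\big(\delta_{X_0}+\delta_{X_1}\big)+(1-\gamma-p_l)\,\delta_W,
$$
with $\delta_Z$ in place of the uniform distribution when $l=L$. This law does not depend on $\theta$, and all other transitions are common to the whole family.

Given $E$, the bit $\theta$ is therefore uniform and independent of $D_n$. It follows that $\mathbb E[\hat\pi(1-\theta\mid\mathfrak s)]\ge1/4$. By (3), the average suboptimality over the family is at least $2^{-14}/(1-\gamma)$, which proves Theorem 1.2. ∎

## 4 Conclusion

The insufficiency of realizability and concentrability follows from a two-row table and the birthday bound. The two kinds of states have the same value, only one kind is reachable, and their average reveals nothing about that value. Our argument for admissible data relies on the samples being independent transitions, since a trajectory could reveal the self-loops. It would be interesting to find an equally short argument for trajectory data.

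## Appendix A. Optimality of the Exponent

This appendix is not used in either lower bound. It combines double sampling (Baird, 1995), collision counting (Goldreich and Ron, 2000), and a telescoping argument of Xie and Jiang (2020).

**Proposition A.1.** *Suppose that $\mu$ is known, $|\mathcal F|=2$ and $Q^\star\in\mathcal F$. Let $N=|\mathcal S||\mathcal A|$ and $n\ge2$. There is an algorithm with*
$$
J(\pi^\star)-\mathbb E[J(\hat\pi)]\le\frac{4\sqrt{C_{\rm conc}}}{(1-\gamma)^2}\Big(\frac1n+\frac N{n^2}\Big)^{1/4}.
$$

**Proof.** Clip both functions to $[0,(1-\gamma)^{-1}]$, which leaves $Q^\star$ unchanged. For $f\in\mathcal F$, let $V_f(s)=\max_af(s,a)$, $x_t=(s_t,a_t)$, and
$$\xi_t=(1-\gamma)\big(r_t+\gamma V_f(s_t')-f(x_t)\big)\in[-1,1].$$
Let $b_f(x)$ be the mean of this residual for a transition from $x$, and set $e_f=\mathbb E_\mu[b_f^2]$. Then $e_{Q^\star}=0$. The statistic
$$
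U_f=\binom n2^{-1}\sum_{t<t'}\frac{\mathbf 1\{x_t=x_{t'}\}}{\mu(x_t)}\,\xi_t\xi_{t'}
$$
has mean $e_f$.

Each summand has second moment at most $N$. Given sample $t$, a summand involving $t$ has mean $\xi_tb_f(x_t)\in[-1,1]$, so two summands that share exactly one sample have covariance at most $1$. Summands that share no sample are independent. Hence
$$\operatorname{Var}(U_f)\le\frac{N+2(n-2)}{\binom n2}\le v:=\frac4n+\frac{4N}{n^2}.$$
Let $\hat f$ minimize $U_f$. Then $e_{\hat f}\le\sum_{f\in\mathcal F}|U_f-e_f|$, so $\mathbb E[e_{\hat f}]\le2\sqrt v$.

For any policy $\pi$, telescoping and the inequality $f(s,a)\le V_f(s)$ give
$$
J(\pi)-\mathbb E_{d_0}[V_f]\le\frac1{1-\gamma}\sum_{h\ge0}\gamma^h\,\mathbb E^\pi[b_f(s_h,a_h)],
$$
with equality for the greedy policy $\pi_f$. By Cauchy–Schwarz and concentrability, each expectation on the right has absolute value at most $\sqrt{C_{\rm conc}e_f}$. Thus
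$$J(\pi^\star)-J(\pi_f)\le\frac{2\sqrt{C_{\rm conc}e_f}}{(1-\gamma)^2}.$$
Taking $\hat\pi=\pi_{\hat f}$ and applying Jensen's inequality proves the claim. ∎
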